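# The Landscape of Unrolled Bi-level Optimization without Lower-Level Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based methods for optimistic Bi-Level Optimization (BLO) minimize a surrogate $\varphi_K$ obtained by unrolling $K$ inner steps. When the lower level is merely convex, the true objective $\varphi$ can be discontinuous, and it has not been known what the local minimizers and stationary points of $\varphi_K$ then represent. We answer this question for Bi-level Descent Aggregation (BDA) on convex subanalytic problems, with aggregation weights $k^{-p}$, $0<p<1$. No uniqueness, error bound or continuity of $\varphi$ is assumed. First, every local minimizer of $\varphi_K$ either lies within $O(K^{-\theta})$ of a true local minimizer or can be left over a barrier of height $O(K^{-\theta})$. Second, under upper-level strong convexity or with a vanishing weight decay, the back-propagated gradients satisfy a Łojasiewicz inequality uniformly in $K$. Consequently, descent with a growing horizon converges to a true local minimizer once it has passed the shallow barriers at one sufficiently large horizon, even if $\varphi$ jumps at that minimizer. Counter-examples show that shallow spurious minima occur for every $p$, and that the original choice $p=1$ creates spurious minima of non-vanishing depth.

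## 1 Introduction

BLO models hyper-parameter optimization, meta-learning and other tasks in which one optimization problem is constrained by another. With Upper-Level (UL) objective $F$ and Lower-Level (LL) objective $f$, its optimistic form is

$$\min_{x\in\mathcal X}\varphi(x),\qquad \varphi(x):=\min_{y\in\mathcal S(x)}F(x,y),\qquad \mathcal S(x):=\arg\min_{y\in\mathcal Y}f(x,y).\tag{1}$$

An unrolled method computes $y_K(x)$ by $K$ inner steps and applies gradient descent to $\varphi_K(x):=F(x,y_K(x))$. Liu, Mu, Yuan, Zeng and Zhang [1] introduced BDA to remove the Lower-Level Singleton (LLS) condition from this approach. BDA adds a vanishing multiple of $\nabla_yF$ to each inner step.

The analysis in [1] distinguishes three qualities of solution of the surrogate. Limit points of global minimizers solve Eq. (1). Limit points of local minimizers are local solutions, provided the minimizers are optimal on balls of a radius independent of $K$. Stationary points are treated only when $f(x,\cdot)$ is strongly convex, which restores LLS. Thus the points that a gradient method computes are not covered in the setting for which BDA was designed.

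The main obstacle is that $\varphi$ can jump exactly at its solution. On $[-1,1]^2$, take $f=\frac12x^2y^2$ and $F=\frac12(y-1)^2-\frac14x^2$. Then

$$\varphi(0)=0,\qquad \varphi(x)=\tfrac12-\tfrac14x^2\quad(x\ne0).\tag{2}$$

Descent along the exact gradient of $\varphi$ moves away from the solution $0$. Randomized smoothing of $\varphi$ does not see this solution, and no continuous surrogate converges uniformly to $\varphi$. Our results hold at all points of $\mathcal X$, including such discontinuities. The contributions are as follows.

- **Local minima (Theorems 1–3).** The sublevel sets of $\varphi_K$ reproduce the topology of those of $\varphi$, up to a shift $O(K^{-\theta})$ in level. Every local minimizer of $\varphi_K$ is either shallow or close to a true one. The uniform radius assumed in [1] is a conclusion for all minimizers that are not shallow.
- **Stationary points (Theorem 4).** If $F(x,\cdot)$ is strongly convex or a vanishing weight decay is used, there is a finite set $\Sigma$ with $\operatorname{dist}(\varphi_K(x),\Sigma)\le C(R_K(x)+K^{-1})^\theta$ for all $x$ and $K$. Here $R_K$ is the stationarity residual given by back-propagation.
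- **Convergence of descent (Theorem 5).** In the same setting, every strict local minimizer of $\varphi$, including the one in Eq. (2), attracts descent with a growing horizon from an open set. Non-local search is needed at only one sufficiently large horizon.
- **Sharpness (Section 7).** The landscape results fail for the weights $1/(k+1)$ of [1], even when $\varphi(x)=x$. Shallow spurious minima occur for every exponent $p\in(0,1]$.

## 2 BLOs without LLS: A Brief Review

For general lower levels, approximation results concern global minimizers [3], [4], or local minimizers with an assumed uniform radius [1], [2]. Stationarity for $\varphi$ has mostly been obtained under Polyak–Łojasiewicz or error bound conditions, which make $\varphi$ Lipschitz [5]–[8]. Yang, Jiang and Yue [9] remove the error bound with a randomized penalty method, but still require $\varphi$ to be locally Lipschitz. They also show that the deterministic penalty iteration can have non-stationary limits. Solla and Royset [10] treat convex lower levels under local conditions at the limit point. Table 1 compares these results with ours. Unlike this paper, several of [5]–[9] allow nonconvex lower levels.

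**Table 1.** Guarantees beyond global minimizers.

| Work | Main requirement | Conclusion |
|---|---|---|
| [1], [2] | Uniform radius of local optimality | Limits are local minimizers |
| [1] | Strongly convex LL | Limits are stationary |
| [5]–[8] | Polyak–Łojasiewicz or error bound | Approximate stationarity |
| [9] | Definable data, locally Lipschitz $\varphi$ | Clarke stationarity |
| [10] | Local regularity at the limit | Stationarity |
| This paper | Convex subanalytic data; $\varphi$ may jump | Classification of local minima, uniform Łojasiewicz inequality |

Sard theorems and Łojasiewicz inequalities are known for a single definable function [11], [12]. Schechtman [13] describes the gradient limits of a definable family of functions. These results do not apply to $\{\varphi_K\}$, since $K$ counts compositions and is not a definable parameter. The analysis of nonsmooth unrolling in [14] needs a fixed contraction factor, which is absent here.

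Our proofs borrow several ideas. The depth of a local minimum comes from simulated annealing [15], and Braides and Larsen [16] use small barriers to study local minimizers under $\Gamma$-convergence. Lemma 2 is a quantitative form of a classical argument for neighborhoods and monotone families of tame sets [17], [18]. The lifts of Section 6 are modeled on the Lipschitz vector fields of Mostowski and Parusiński [19]. We construct them with the finiteness principle of Fefferman and Shvartsman [20].

## 3 Descent Aggregation with a Slow Schedule

### 3.1 The Iteration

Throughout, *definable* means globally subanalytic. This class contains all semialgebraic sets and maps, and all real analytic functions restricted to compact boxes.

**Assumption 1.** The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty, compact, convex and definable. The functions $f,F$ are $C^2$ and definable on a neighborhood of $\mathcal X\times\mathcal Y$. Moreover:

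1. On $\mathcal X\times\mathcal Y$, we have $0\preceq\nabla^2_{yy}f\preceq L_fI$ and $\sigma I\preceq\nabla^2_{yy}F\preceq L_FI$, where $\sigma\ge0$.
2. If $F(x,\cdot)$ is affine on a segment of $\mathcal Y$, then it is constant there.

Item 2 holds if $F(x,\cdot)$ is strictly convex. It also holds if $F(x,\cdot)$ is analytic on $\mathbb R^m$ and bounded below, because an analytic function that is affine on a segment is affine on the whole line. Least squares, cross-entropy and the quartic example of [1] are therefore covered.

Fix $y_0\in\mathcal Y$ and define

$$G(x,y,a):=\nabla_yf(x,y)+a\nabla_yF(x,y)+\omega a^{1+q}y,\qquad T(x,y,a):=\operatorname{Proj}_{\mathcal Y}\big(y-sG(x,y,a)\big),$$

$$y_{k+1}(x)=T(x,y_k(x),a_k),\qquad a_k=a_0(k+1)^{-p}.\tag{3}$$

**Assumption 2.** We have $0<p<1$, $\omega\ge0$, $s>0$ and $a_0>0$. The number $q>0$ is rational, $p(1+2q)<1$, and $s(L_f+a_0L_F+\omega a_0^{1+q})\le1$.

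For $\omega=0$, Eq. (3) is BDA with $\alpha_k=(k+1)^{-p}$ and constant $\beta_k=\beta$. In the notation of [1], $s=(1-\mu)\beta s_l$ and $sa_k=\mu s_u\alpha_k$, and the step sizes allowed there satisfy our condition. A positive $\omega$ adds a weight decay that vanishes faster than the UL weight. It is needed only in Section 6, and only if $\sigma=0$.

We write $[g\le c]:=\{x\in\mathcal X:g(x)\le c\}$. The constants $C>0$ and $\theta\in(0,1]$ may change from line to line. They depend on the problem and the parameters, but never on $x$ or $K$.

### 3.2 Facts on Definable Sets

We use the following standard results. See [21], [22] for (F1)–(F4) and [23] for (F5).

- **(F1)** First-order formulas in definable objects define definable objects. A definable family of nonempty sets has a definable selection. A definable set has finitely many connected components, each definable and path-connected.
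- **(F2)** A definable function of one variable is piecewise continuous and monotone. As $a\downarrow0$, it either vanishes identically or is asymptotic to a nonzero multiple of $a^r$ with $r\in\mathbb Q$. If $g_1,g_2$ are continuous and definable on a compact set and $g_2^{-1}(0)\subset g_1^{-1}(0)$, then $|g_1|\le C|g_2|^\theta$.
- **(F3)** Call $I\times(0,\bar a)$ a *box* if $I$ is a nonempty open interval and $\bar a>0$. Given finitely many definable functions and a definable null set in a box, some smaller box avoids the null set, and on it each function is $C^1$ and has constant sign (possibly zero).
- **(F4)** The target of a continuous definable map has a finite definable partition such that, over each piece, the map is homeomorphic to a product projection (Hardt's theorem). A continuous definable function on a compact set is affine on the simplices of some triangulation.
- **(F5)** Let $P$ be definable and locally Lipschitz, with Clarke Jacobian $\partial P$, and let $\zeta$ be a $C^1$ curve. For almost every $t$, we have $(P\circ\zeta)'(t)=Q\zeta'(t)$ for all $Q\in\partial P(\zeta(t))$.

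**Lemma 1.** *Let $t$ be a positive definable function on a compact interval $I$ minus a finite set. There are a nonempty finite set $\Sigma$, containing the excluded points, and constants $C,\theta$ such that $\operatorname{dist}(c,\Sigma)\le Ct(c)^\theta$ on $I\setminus\Sigma$.*

*Proof.* Put into $\Sigma$ the endpoints of $I$, the excluded points and the discontinuities of $t$. On each remaining interval, $t$ is continuous and positive. By (F2), near each end it is comparable to a power of the distance to that end. ∎

## 4 A General Landscape Analysis Recipe

### 4.1 Two Landscape Properties

In this section, $\{\varphi_K\}$ is any sequence of continuous functions on $\mathcal X$ with the following two properties.

1. **Monotone relaxation property.** There is a bounded, definable, lower semicontinuous function $(x,a)\mapsto\psi_a(x)$ on $\mathcal X\times[0,a_0]$ that is nonincreasing in $a$ and has $\psi_0=\varphi$.
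2. **Uniform tracking property.** There are $a_K\in(0,a_0]$ such that $a_K+\sup_{\mathcal X}|\varphi_K-\psi_{a_K}|\le CK^{-\theta}$.

The second property compares $\varphi_K$ with the relaxation, so it is compatible with jumps of $\varphi$.

### 4.2 Towards Sublevel Sets

**Lemma 2.** *There are $C,\theta$ such that, for every $a\in(0,a_0]$ and $c\in\mathbb R$, some $c'\in[c,c+Ca^\theta]$ makes the inclusion $[\varphi\le c']\subset[\psi_a\le c']$ a homotopy equivalence.*

*Proof.* Apply Hardt's theorem to the projection of $\{(x,b,c):\psi_b(x)\le c\}$ onto $(b,c)$. For each $c$, choose $t(c)\in(0,a_0]$ definably so that $(0,t(c)]\times\{c\}$ lies in one piece of the partition.

Fix $c$ and $0<a\le t(c)$. For $0\le b\le a$, set

$$E_b:=\{(x,b'):0\le b'\le b,\ \psi_{b'}(x)\le c\}.$$

These sets are compact by lower semicontinuity. Sliding along the product structure, $E_a$ deformation retracts onto $E_b$ for every $b\in(0,a)$. Next, triangulate $E_a$ so that the coordinate $b'$ is affine on simplices. If $b$ is below all positive vertex values, then $E_b$ deformation retracts onto $E_0$: shrink the barycentric coordinates of the vertices with positive value. Hence $E_0\subset E_a$ is a homotopy equivalence. This includes the case where both are empty.

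By monotonicity, $(x,b')\mapsto x$ maps $E_a$ onto $[\psi_a\le c]$. It has the homotopy inverse $x\mapsto(x,a)$, since raising $b'$ to $a$ stays in $E_a$. The composition of these two equivalences is the inclusion $[\varphi\le c]\subset[\psi_a\le c]$.

Apply Lemma 1 to $t$ on a compact interval containing the range of $\psi$. Outside that interval the two sublevel sets coincide. For a given $a$, the inclusion can therefore fail to be an equivalence only at levels within $Ca^\theta$ of a fixed finite set $\Sigma'$. Every interval of length $3|\Sigma'|Ca^\theta$ contains another level. ∎

**Theorem 1** (Convergence of Sublevel Sets). *There is a sequence $\varepsilon_K=CK^{-\theta}$ such that $\varphi_K\le\varphi+\varepsilon_K$ and the following holds. For all $K$ and $c$, there are $c'\in[c,c+\varepsilon_K]$ and a compact set $Z$ with*

$$[\varphi_K\le c]\subset Z\subset[\varphi_K\le c+\varepsilon_K],$$

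*such that $[\varphi\le c']\subset Z$ and this inclusion is a homotopy equivalence.*

*Proof.* Let $e=\sup|\varphi_K-\psi_{a_K}|$. Then $\varphi_K\le\psi_{a_K}+e\le\varphi+e$. Apply Lemma 2 at the level $c+e$, and take $Z=[\psi_{a_K}\le c']$. Any $\varepsilon_K\ge2e+Ca_K^\theta$ works. ∎

We fix this sequence $\varepsilon_K$. The theorem shows that the surrogate preserves true barriers: two points of $[\varphi\le c]$ that are joined by a path in $[\varphi_K\le c]$ are also joined in $[\varphi\le c+\varepsilon_K]$.

### 4.3 Towards Local Minimum

A *floor* is a connected component $B$ of a sublevel set $[\varphi\le c]$ on which $\varphi\equiv c$. We write $c_B$ for its value. Each strict local minimizer is a floor, and so is each component of $\arg\min\varphi$. From a point outside all floors, a lower value of $\varphi$ can be reached without exceeding the starting value.

**Lemma 3.** *There are finitely many floors, and their points are local minimizers of $\varphi$. There is $\delta>0$ such that every set $U_B:=\{x\in\mathcal X:\operatorname{dist}(x,B)\le2\delta\}$ satisfies $U_B\cap[\varphi\le c_B]=B$ and*

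$$\operatorname{dist}(x,B)+|\varphi_K(x)-c_B|\le C\big((\varphi_K(x)-c_B)_++K^{-1}\big)^\theta\qquad(x\in U_B).\tag{4}$$

*Proof.* The set $[\varphi\le c_B]$ has finitely many components, all compact. So $B$ has positive distance from the others, and its points are local minimizers.

Every local minimum value is the minimum of $\varphi$ over the intersection of $\mathcal X$ with a rational ball. These values form a countable definable set, which must be finite. Hence there are finitely many floors, and a common $\delta$ exists.

For $t>0$, define

$$g(t):=\sup\{\operatorname{dist}(x,B)+|\psi_a(x)-c_B|:\ x\in U_B,\ a\le t,\ \psi_a(x)\le c_B+t\}.$$

Take admissible pairs $(x_j,a_j)$ with $t_j\to0$ and $x_j\to\bar x$. Then $\varphi(\bar x)\le\liminf\psi_{a_j}(x_j)\le c_B$. Thus $\bar x\in B$ and $\psi_{a_j}(x_j)\to c_B$. By compactness, $g(t)\to0$ as $t\downarrow0$. Since $g$ is bounded and definable, (F2) gives $g(t)\le Ct^\theta$. Eq. (4) now follows from uniform tracking. ∎

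We fix a small $h>0$ and a large $K_0$ so that the following hold for all $K\ge K_0$.

- **(W1)** We have $\varepsilon_K<h$, and distinct floor values differ by more than $3h$.
- **(W2)** Every connected subset of $[\varphi_K\le c_B+3h]$ that meets $U_B$ lies within distance $\delta$ of $B$.

Condition (W2) can be met because, for small $h$ and large $K$, Eq. (4) excludes $\operatorname{dist}(x,B)\in[\delta,2\delta]$ on that sublevel set. We may decrease $h$ later, at the cost of increasing $K_0$.

The *depth* $d_K(x)$ is the infimum of all $d>0$ such that a path in $[\varphi_K\le\varphi_K(x)+d]$ leads from $x$ to a point with a smaller value of $\varphi_K$. It is $+\infty$ if there is no such path.

**Theorem 2** (Classification of Local Minima). *Let $K\ge K_0$ and $x\in\mathcal X$.*

1. *The path component of $x$ in $[\varphi_K\le\varphi_K(x)+\varepsilon_K]$ contains a floor $B$ with $c_B\le\varphi_K(x)+\varepsilon_K$.*
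2. *We have $d_K(x)>\varepsilon_K$ if and only if $x$ minimizes $\varphi_K$ over $U_B$ for some floor $B$.*
3. *In that case $d_K(x)\ge2h$, the point $x$ minimizes $\varphi_K$ over $\mathbb B_\delta(x)\cap\mathcal X$, and $\operatorname{dist}(x,B)+|\varphi_K(x)-c_B|\le CK^{-\theta}$.*

*Proof.* Apply Theorem 1 with $c=\varphi_K(x)$. The path component of $x$ in $Z$ contains a component $A_0$ of $[\varphi\le c']$. The function $\varphi$ attains its minimum on the compact set $A_0$, and every component of $\arg\min_{A_0}\varphi$ is a floor. This proves item 1. Denote the path component in item 1 by $A(x)$.

Suppose that $d_K(x)>\varepsilon_K$, and let $B\subset A(x)$ be the floor from item 1. Then $x$ minimizes $\varphi_K$ on $A(x)$, so $\varphi_K(x)\le c_B+\varepsilon_K$. By (W2), $A(x)\subset U_B$.

Assume that some $z\in U_B$ has $\varphi_K(z)<\varphi_K(x)$. Again by (W2), $A(z)\subset U_B$. This set contains a floor $B'$ with $c_{B'}\le c_B+2\varepsilon_K$. By (W1), $c_{B'}\le c_B$, and hence $B'\subset U_B\cap[\varphi\le c_B]=B$. So $A(z)$ meets $A(x)$ and lies in $[\varphi_K\le\varphi_K(x)+\varepsilon_K]$. This gives $z\in A(x)$, a contradiction. Thus $x$ minimizes $\varphi_K$ over $U_B$.

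Conversely, let $x$ minimize $\varphi_K$ over $U_B$. Then $\varphi_K(x)\le c_B+\varepsilon_K$, and Eq. (4) gives the estimate in item 3. By (W2), $\mathbb B_\delta(x)\cap\mathcal X\subset U_B$. A path to a lower value must leave $U_B$, so by (W2) it rises above $c_B+3h$. Hence $d_K(x)\ge2h>\varepsilon_K$. ∎

Every floor is therefore approximated by a deep local minimizer of $\varphi_K$, and every deep local minimizer arises in this way. No depth lies in the interval $(\varepsilon_K,2h)$.

**Remark 1.** The recipe does not use convexity of the objectives. For continuous definable $f$ and $F$, the value-function penalty $\psi_a(x)=\min_{y\in\mathcal Y}\{F(x,y)+(f(x,y)-\min_{\mathcal Y}f(x,\cdot))/a\}$ is a monotone relaxation. So Theorems 1 and 2 also describe its local minima for nonconvex lower levels, with $\varphi_K=\psi_{1/K}$.

## 5 Landscape Properties of BDA

We now verify the two properties for Eq. (3). For $a\in[0,a_0]$, define

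$$\mathcal S_a(x):=\arg\min_{\mathcal Y}(f+aF)(x,\cdot),\qquad \psi_a(x):=\min_{y\in\mathcal S_a(x)}F(x,y).$$

**Lemma 4.** *Under Assumption 1, $\psi$ is a monotone relaxation. If $a>0$ and $y\in\mathcal Y$ minimizes $(f+aF)(x,\cdot)$ up to an error $e$, then $|F(x,y)-\psi_a(x)|\le C(e/a)^\theta$.*

*Proof.* The function $\psi$ is bounded and definable, and $\psi_0=\varphi$. The graph of $(x,a)\mapsto\mathcal S_a(x)$ is compact, so $\psi$ is lower semicontinuous. Let $a<a'$, $y\in\mathcal S_a(x)$ and $y'\in\mathcal S_{a'}(x)$. Adding the two optimality inequalities gives $F(x,y')\le F(x,y)$, which proves monotonicity.

Consider the Jensen gap

$$j(x,y,y'):=\tfrac12F(x,y)+\tfrac12F(x,y')-F\big(x,\tfrac{y+y'}2\big)\ge0.$$

If $j=0$, then $F(x,\cdot)$ is affine on $[y,y']$, and hence constant there. By (F2), $|F(x,y)-F(x,y')|\le Cj^\theta$ on $\mathcal X\times\mathcal Y^2$. Now take $y$ as in the statement and $y'\in\mathcal S_a(x)$. The Jensen gap of $f+aF$ at $(y,y')$ is at most $e/2$. It is at least $aj$, because $f(x,\cdot)$ is convex. The estimate follows. ∎

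**Theorem 3.** *Under Assumptions 1 and 2, the surrogates of Eq. (3) have both landscape properties. In particular, Theorems 1 and 2 hold for BDA with any $0<p<1$, including the case $\sigma=\omega=0$.*

*Proof.* Fix $x$. Put $\phi_k=f+a_kF+\frac\omega2a_k^{1+q}\|y\|^2$ and $e_k=\phi_k(y_k)-\min_{\mathcal Y}\phi_k$. The function $\phi_k$ is convex and $(1/s)$-smooth on $\mathcal Y$. Hence the projected gradient step satisfies

$$\phi_k(y_{k+1})\le\phi_k(z)+\tfrac1{2s}\|z-y_k\|^2\qquad(z\in\mathcal Y).$$

Take $z=(1-\tau)y_k+\tau y^*$, where $y^*$ minimizes $\phi_k$ and $\tau\in[0,1]$. Since $\sup_{\mathcal Y}|\phi_{k+1}-\phi_k|\le C(a_k-a_{k+1})$, we obtain

$$e_{k+1}\le(1-\tau)e_k+C\tau^2+CK^{-1-p}\qquad(K/2\le k<K).$$

With $\tau=K^{-(1+p)/2}$, this gives

$$e_K\le C(1-\tau)^{\lfloor K/2\rfloor}+C\tau\le CK^{-(1+p)/2}.$$

So $y_K$ minimizes $f+a_KF$ up to the error $e_K+Ca_K^{1+q}$. Lemma 4 yields

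$$|\varphi_K(x)-\psi_{a_K}(x)|\le C\big(K^{-(1-p)/2}+K^{-pq}\big)^\theta,$$

with constants independent of $x$. ∎

## 6 Stationarity Analysis of BDA without LLS

Uniform tracking gives no control of derivatives, so stationary points need a different argument. Throughout this section, Assumptions 1 and 2 hold and $\sigma+\omega>0$. The LL objective remains merely convex.

Automatic differentiation of Eq. (3) starts from $J_0=0$ and computes

$$J_{k+1}=Q_k\big[(I-s\partial_yG)J_k-s\partial_xG\big],\qquad Q_k\in\partial\operatorname{Proj}_{\mathcal Y}(y_k-sG),\tag{5}$$

where $G$ and its derivatives are evaluated at $(x,y_k,a_k)$. Every $Q_k$ has norm at most $1$. The output is $v=\nabla_xF(x,y_K)+J_K^\top\nabla_yF(x,y_K)$.

Let $D_K(x)$ be the convex hull of the outputs over all choices of the $Q_k$. It contains the Clarke subdifferential of $\varphi_K$ [23]. With $N_{\mathcal X}$ the normal cone, define the residual

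$$R_K(x):=\operatorname{dist}\big(0,\ D_K(x)+N_{\mathcal X}(x)\big).$$

To bound $R_K$ from below, we find a direction $u$ in which the whole inner dynamics can be moved while the UL value changes at unit speed.

### 6.1 Lifting the Inner Dynamics

**Lemma 5.** *Let $g_1,\dots,g_\ell$ be definable functions of $(c,a)$ on a box $I\times(0,\bar a)$. There are $c\in I$ and $C$ such that $|\partial_cg_i(c,a)|\le C|g_i(c,a)|$ for all $i$ and all small $a>0$.*

*Proof.* By (F3), shrink the box so that each $g_i$ is $C^1$ and both $g_i$ and $\partial_cg_i$ have constant sign. Discard the functions that vanish identically. By (F2), $|g_i(c,a)|$ is comparable to $a^{r_i(c)}$ as $a\downarrow0$, with $r_i(c)\in\mathbb Q$. There are only countably many exponent vectors, so two values $c_1<c_2$ share the same one. Then

$$\int_{c_1}^{c_2}\sum_i\Big|\frac{\partial_cg_i}{g_i}\Big|\,dc=\sum_i\Big|\log\frac{g_i(c_2,a)}{g_i(c_1,a)}\Big|$$

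stays bounded as $a\downarrow0$. For each $c$, the integrand has a limit in $[0,\infty]$ by (F2). By Fatou's lemma, this limit is finite for some $c$. ∎

We also use the following result [20, Theorem 1.2].

**Finiteness principle.** *For each $m$ there is $\gamma\ge1$ with the following property. Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a pseudometric space. If the restriction of $\Gamma$ to every set of at most $2^m$ points has a $\Lambda$-Lipschitz selection, then $\Gamma$ has a $\gamma\Lambda$-Lipschitz selection.*

A *probe* at $x\in\mathcal X$ is a triple $z=(y,b,Q)$ with $y\in\mathcal Y$, $b\in(0,a_0]$ and $Q\in\partial\operatorname{Proj}_{\mathcal Y}(y-sG(x,y,b))$. It describes one possible inner step. For $u\in\mathbb R^n$ and $w\in\mathbb R^m$, put

$$L_z(u,w):=Q\big[(I-s\partial_yG)w-s\partial_xG\,u\big]-w,\qquad \ell_z(u,w):=\langle\nabla_xF,u\rangle+\langle\nabla_yF,w\rangle,$$

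with all derivatives evaluated at $(x,y,b)$.

Given a level $c$ and a weight $a$, a *$\Lambda$-lift* of a family of probes $z_i=(y_i,b_i,Q_i)$ consists of one vector $u$ and vectors $w_i$ such that, for all $i,j$:

- **(L1)** $\|u\|\le\Lambda$, $\ u\perp N_{\mathcal X}(x)$ and $\|w_i\|\le\Lambda$;
- **(L2)** $\|L_{z_i}(u,w_i)\|\le\Lambda\big(\|T(x,y_i,b_i)-y_i\|+|b_i-a|\big)$;
- **(L3)** $|\ell_{z_i}(u,w_i)-1|\le\Lambda|F(x,y_i)-c|$;
- **(L4)** $\|w_i-w_j\|\le\Lambda\big(\|y_i-y_j\|+|b_i-b_j|\big)$.

The next lemma provides lifts with a constant that does not depend on the number of probes. This is the source of uniformity in $K$.

**Lemma 6.** *Let $I=F(\mathcal X\times\mathcal Y)$. There are a finite set $\Sigma_0$ and a definable function $t:I\setminus\Sigma_0\to(0,1]$ with the following property. For all $c\in I\setminus\Sigma_0$, $a\in(0,t(c))$ and $x\in\mathcal X$, the family of all probes at $x$ has a $\gamma/t(c)$-lift.*

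*Proof.* **Step 1: a bounded number of probes.** Let $M=(n+1)2^m$. Let $\Lambda^*(c,a)$ be the infimum of all $\Lambda>0$ such that, for every $x\in\mathcal X$, every $M$-tuple of probes at $x$ has a $\Lambda$-lift. This function is definable and may take the value $+\infty$. It is positive by (L1) and (L3).

By (F2), $\Lambda^*(c,a)$ has a limit as $a\downarrow0$. Let $\Sigma_0$ be the definable set of all $c\in I$ for which the limit is infinite. We claim that $\Sigma_0$ is finite.

Otherwise $\Sigma_0$ contains an open interval. On a box over this interval, put $\Lambda_1=\min\{\Lambda^*/2,1/a\}$. Then $\Lambda_1<\Lambda^*$, and $\Lambda_1(c,a)\to\infty$ as $a\downarrow0$ for each $c$. By definable selection, choose $x(c,a)$ and probes $z_1(c,a),\dots,z_M(c,a)$ at $x(c,a)$ that have no $\Lambda_1(c,a)$-lift.

Shrink the box so that $x$, $y_i$ and $b_i$ are $C^1$, and put $\zeta_i=y_i-sG(x,y_i,b_i)$. By (F5) and Fubini's theorem, the identity

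$$\partial_c\big[\operatorname{Proj}_{\mathcal Y}(\zeta_i)\big]=Q_i\,\partial_c\zeta_i$$

fails only on a definable null set. Shrink the box again so that it holds everywhere.

Now apply Lemma 5 to all coordinates of

$$x,\quad y_i,\quad y_i-y_j,\quad b_i-b_j,\quad b_i-a,\quad T(x,y_i,b_i)-y_i,\quad F(x,y_i)-c.$$

At the resulting level $c$, and for small $a$, set $u=\partial_cx$ and $w_i=\partial_cy_i$. We check (L1)–(L4) with a constant independent of $a$.

The norm bounds in (L1) hold because $x$ and $y_i$ are bounded. For $\nu\in N_{\mathcal X}(x(c,a))$, the function $c'\mapsto\langle\nu,x(c',a)\rangle$ has an interior maximum at $c$, so $\langle\nu,u\rangle=0$. Condition (L4) follows from the bound for $y_i-y_j$. Finally,

$$\partial_c\big[F(x,y_i)-c\big]=\ell_{z_i}(u,w_i)-1,$$

$$\partial_c\big[T(x,y_i,b_i)-y_i\big]=L_{z_i}(u,w_i)-sQ_i\big(\nabla_yF+\omega(1+q)b_i^qy_i\big)\,\partial_c(b_i-a).$$

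The first identity gives (L3). The coefficient of $\partial_c(b_i-a)$ in the second is bounded, which gives (L2). We have found lifts with a bounded constant, contradicting $\Lambda_1(c,a)\to\infty$.

So $\Sigma_0$ is finite. For $c\notin\Sigma_0$, choose $t(c)\in(0,1]$ definably so that $\Lambda^*(c,a)<1/t(c)$ for all $a<t(c)$. Fix such $c$ and $a$, fix $x$, and let $\Lambda=1/t(c)$.

**Step 2: a common direction.** For each $2^m$-tuple of probes, the vectors $u$ that occur in its $\Lambda$-lifts form a compact convex subset of $\mathbb R^n$. By Step 1, any $n+1$ of these sets intersect. By Helly's theorem, some $u$ belongs to all of them.

**Step 3: all probes.** For this $u$, let $\Gamma(z)$ be the set of all $w$ that satisfy (L1)–(L3) at the probe $z$. It is nonempty, compact and convex. Equip the probes with the pseudometric $\|y-y'\|+|b-b'|$. By Step 2, $\Gamma$ has a $\Lambda$-Lipschitz selection on every set of at most $2^m$ probes. The finiteness principle gives a $\gamma\Lambda$-Lipschitz selection on all of them. ∎

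### 6.2 A Uniform Łojasiewicz Inequality

**Theorem 4** (Stationarity without LLS). *There are a finite set $\Sigma\subset\mathbb R$ and constants $C,\theta$ such that, for every $K\ge1$ and every $x\in\mathcal X$,*

$$\operatorname{dist}(\varphi_K(x),\Sigma)\le C\big(R_K(x)+K^{-1}\big)^\theta.\tag{6}$$

*Proof.* Put $\rho_k=s(\omega+\sigma a_0^{-q})a_k^{1+q}$. This sequence is decreasing, lies in $(0,1]$, and is comparable to $k^{-p(1+q)}$. By Assumptions 1 and 2,

$$\|I-s\partial_yG(x,y,a_k)\|\le1-\rho_k.$$

Since $p(1+q)<1$, the factor $(1-\rho_k)^{\lfloor k/2\rfloor}$ decays faster than every power of $k$.

We first bound the increments $\Delta_k=\|y_{k+1}-y_k\|$. Comparing two consecutive steps gives $\Delta_k\le(1-\rho_k)\Delta_{k-1}+Ck^{-1-p}$. Iterating from $\lceil k/2\rceil$ yields

$$\Delta_k\le C(1-\rho_k)^{\lfloor k/2\rfloor}+Ck^{-1-p}/\rho_k\le Ck^{pq-1}.\tag{7}$$

Let $t$ be the function of Lemma 6, and let $\Sigma\supset\Sigma_0$ be the set that Lemma 1 assigns to it. Fix $x$ and $K$, and put $c=\varphi_K(x)$. We may assume $c\notin\Sigma$. With $\kappa=1-p(1+2q)>0$, we will show that

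$$t(c)\le C\big(R_K(x)+K^{-\kappa}+K^{-p}\big).\tag{8}$$

This is immediate if $t(c)\le a_K$. Otherwise, apply Lemma 6 with $a=a_K$. It gives a $\Lambda$-lift of all probes at $x$, with direction $u$ and $\Lambda=\gamma/t(c)$.

Take any run of Eq. (5), and any admissible $Q_K$. Let $w_k$ be the vector attached to the probe $z_k=(y_k,a_k,Q_k)$, and put $E_k=J_ku-w_k$. Then

$$E_{k+1}=Q_k(I-s\partial_yG)E_k+L_{z_k}(u,w_k)+(w_k-w_{k+1}).$$

For $K/2\le k<K$, we have $a_k-a_{k+1}\le a_k-a_K\le C(K-k)K^{-1-p}$. Hence (L2), (L4) and Eq. (7) give

$$\|E_{k+1}\|\le(1-\rho_K)\|E_k\|+C\Lambda\big(K^{pq-1}+(K-k)K^{-1-p}\big).$$

Eq. (5) implies $\|J_k\|\le Ck$, so $\|E_{\lceil K/2\rceil}\|\le C\Lambda K$. Summing the recursion, we obtain

$$\|E_K\|\le C\Lambda\Big(K(1-\rho_K)^{\lfloor K/2\rfloor}+\frac{K^{pq-1}}{\rho_K}+\frac{K^{-1-p}}{\rho_K^2}\Big)\le C\Lambda K^{-\kappa}.$$

Since $F(x,y_K)=c$, condition (L3) forces $\ell_{z_K}(u,w_K)=1$. The output $v$ of this run therefore satisfies

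$$\langle v,u\rangle=1+\langle\nabla_yF(x,y_K),E_K\rangle\ge1-C\Lambda K^{-\kappa}.$$

The direction $u$ is the same for all runs, so this inequality holds for every $v\in D_K(x)$. By (L1), for every $\nu\in N_{\mathcal X}(x)$,

$$\Lambda\|v+\nu\|\ge\langle v+\nu,u\rangle\ge1-C\Lambda K^{-\kappa}.$$

Dividing by $\Lambda$ proves Eq. (8). Combine it with Lemma 1. Since the left side of Eq. (6) is bounded, the claim follows after adjusting $C$ and $\theta$. ∎

Add the floor values to $\Sigma$, and decrease $h$ so that distinct elements of $\Sigma$ differ by more than $3h$. The computed residual then controls the distance to true solutions.

**Corollary 1.** *Let $K\ge K_0$, $x\in U_B$ and $\varphi_K(x)\le c_B+2h$. Then*

$$\operatorname{dist}(x,B)+|\varphi_K(x)-c_B|\le C\big(R_K(x)+K^{-1}\big)^\theta.\tag{9}$$

*Moreover, every $x\in\mathcal X$ with $\varphi_K(x)\le\min\varphi+2h$ satisfies these hypotheses for some floor $B\subset\arg\min\varphi$.*

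*Proof.* Let $\xi$ be the right side of Eq. (6). If $\xi>h$, then Eq. (9) holds by enlarging $C$. Otherwise, an element of $\Sigma$ nearest to $\varphi_K(x)$ is at most $c_B+3h$, and hence at most $c_B$. So $(\varphi_K(x)-c_B)_+\le\xi$, and Eq. (4) applies.

For the last claim, take the floor $B$ from Theorem 2(1). It has $c_B\le\min\varphi+3h$, so $c_B=\min\varphi$ by (W1). Then (W2) gives $x\in U_B$. ∎

The global result of [1] requires the optimality gap of the surrogate to tend to zero. By Corollary 1, a *fixed* small gap together with a vanishing residual is enough.

### 6.3 Descent with a Growing Horizon

Let $\eta_K\to0$ be positive tolerances. We consider any outer method that computes $x_K$ from $x_{K-1}$ subject to two conditions:

- **(O1)** A path in $[\varphi_K\le\varphi_K(x_{K-1})+\eta_K]$ joins $x_{K-1}$ to $x_K$.
- **(O2)** $R_K(x_K)\le\eta_K$.

If $\nabla\varphi_K$ is Lipschitz, finitely many sufficiently short projected gradient steps achieve both conditions. This is the outer loop of BDA. In the nonsmooth case, the projected subgradient flow achieves them in finite time [24].

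**Theorem 5** (Convergence of Descent). *There is $K_1\ge K_0$, depending only on the problem, the parameters and $\{\eta_K\}$, with the following property. Let $L\ge K_1$, and let (O1) and (O2) hold for all $K>L$.*

1. *The values $\varphi_K(x_K)$ converge to an element of $\Sigma$.*
2. *If $x_L\in U_B$ and $\varphi_L(x_L)\le c_B+h$ for a floor $B$, then*
$$\operatorname{dist}(x_K,B)+|\varphi_K(x_K)-c_B|\le C(\eta_K+K^{-1})^\theta\qquad\text{for all }K>L.$$
3. *For each floor $B$, the hypothesis of item 2 holds for all $x_L$ in a neighborhood of $B$ (depending on $L$). It holds for some floor if $d_L(x_L)>\varepsilon_L$. It holds for a floor of global minimizers if $\varphi_L(x_L)\le\min\varphi+h$.*

*Proof.* By Eq. (7), $\sup_{\mathcal X}|\varphi_K-\varphi_{K-1}|\to0$. Choose $K_1$ so that, for all $K\ge K_1$, we have $\sup|\varphi_K-\varphi_{K-1}|+\eta_K\le h$. Require also that the right sides of Eqs. (6) and (9), with $\eta_K$ in place of $R_K$, are at most $h$. Along the path in (O1), we then have

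$$\varphi_K\le\varphi_{K-1}(x_{K-1})+h.\tag{10}$$

Let $c_K\in\Sigma$ be nearest to $\varphi_K(x_K)$. For $K>L+1$, Eqs. (6) and (10) give $c_K\le c_{K-1}+3h$, and hence $c_K\le c_{K-1}$. So $c_K$ is eventually constant, and item 1 follows from Eq. (6).

For item 2, suppose inductively that $x_{K-1}\in U_B$ and $\varphi_{K-1}(x_{K-1})\le c_B+h$. By Eq. (10) and (W2), $x_K\in U_B$ and $\varphi_K(x_K)\le c_B+2h$. Corollary 1 gives the asserted bound. In particular $\varphi_K(x_K)\le c_B+h$, which closes the induction.

For item 3, note that $\varphi_L$ is continuous and $\varphi_L\le c_B+\varepsilon_L<c_B+h$ on $B$. The other two cases follow from Theorem 2(2) and Corollary 1. ∎

In item 2, every limit point $(\bar x,\bar y)$ of $(x_K,y_K(x_K))$ is a local solution of Eq. (1). Indeed, $\bar x\in B$ and $F(\bar x,\bar y)=c_B=\varphi(\bar x)$. The uniform bound on $e_K$ in the proof of Theorem 3 gives $\bar y\in\mathcal S(\bar x)$.

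**Remark 2.** Convergence from an arbitrary start needs no knowledge of $K_1$ or $\theta$. On an arbitrarily sparse infinite set of horizons, take $\eta_K=1/\log K$ and perform an *escape step*: let $x_K$ minimize $\varphi_K$ over the component of $x_{K-1}$ in the sublevel set of (O1). Then $R_K(x_K)=0$, and $d_K(x_K)\ge\eta_K>\varepsilon_K$ for large $K$. By Theorem 5, the distance from $x_K$ to one floor tends to zero. All escape steps after the first sufficiently late one are unnecessary.

## 7 Discussions

### 7.1 Sharpness

Both examples below have polynomial data satisfying Assumption 1. They use $\omega=0$ and any $s,a_0$ allowed by Assumption 2. The first shows that the range $p<1$ in Theorem 3 cannot be extended to $p=1$.

**Example 1** (Deep spurious minima for $p=1$). Let $\mathcal X=[-1,1]$ and $\mathcal Y=[0,1]^2$. Start the LL variable $(y,z)$ at $(1,1)$, and let

$$f=\tfrac12x^2y^2,\qquad F=x+\tfrac12(y-z)^2.$$

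Then $\varphi(x)=x$. The step condition gives $s(1+2a_0)\le1$. With $\lambda_k=sa_0/(k+1)$, the iteration is

$$y_{k+1}=(1-sx^2-\lambda_k)y_k+\lambda_kz_k,\qquad z_{k+1}=\lambda_ky_k+(1-\lambda_k)z_k.$$

The coefficients are nonnegative and have row sums at most one, so the projection has no effect. The difference $D_k=z_k-y_k$ satisfies

$$D_0=0,\qquad D_{k+1}=(1-2\lambda_k)D_k+sx^2y_k.$$

Hence $D_k\ge0$ and $y_{k+1}\ge(1-sx^2)y_k$.

Let $K$ be large and $|x|=\xi_K:=(2sK)^{-1/2}$. Then $y_k\ge\frac12$ for $k\le K$. Since $2\lambda_k\le1/(k+1)$,

$$(k+1)D_{k+1}\ge kD_k+\frac{k+1}{4K}.$$

Summing gives $D_K\ge\frac18$. Thus $\varphi_K(\pm\xi_K)\ge\frac1{128}-\xi_K$, while $\varphi_K(0)=0$. A minimizer $x_K$ of $\varphi_K$ on $[-\xi_K,\xi_K]$ is therefore a local minimizer, and

$$x_K\to0,\qquad \liminf_{K\to\infty}d_K(x_K)\ge\tfrac1{128},\qquad \varphi'(0)=1.$$

With the weights of [1], BDA builds barriers of fixed height around a non-stationary point. No method obeying (O1) with a tolerance below $1/256$ can carry $x_K$ across them at a large horizon $K$. By Theorem 3, the depth of every spurious minimum of this problem vanishes as soon as $p<1$.

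**Example 2** (Shallow spurious minima for every $p\in(0,1]$). Let $\mathcal X=[-1,1]$, $\mathcal Y=[0,1]$, $y_0=1$, and

$$f=\tfrac12x^2y^2+\tfrac16y^6,\qquad F=x+\tfrac12(y-1)^2.$$

Here LLS holds, $F(x,\cdot)$ is strongly convex, and $\varphi(x)=x+\frac12$. The unprojected update is nondecreasing in $y$ and maps $[0,1]$ into itself.

At $x=0$, its fixed point $\bar y(a)$ solves $y^5=a(1-y)$. This fixed point increases with $a$ and is comparable to $a^{1/5}$. By induction, $y_k\ge\bar y(a_k)$. So $\varphi_K(0)\le\frac12-C^{-1}a_K^{1/5}$.

At $|x|=a_K^{1/4}$, iterate $y_{k+1}\le(1-sx^2)y_k+sa_k$ from $\lceil K/2\rceil$. This gives $y_K\le Ca_K^{1/2}$, and so $\varphi_K(x)\ge\frac12-Ca_K^{1/4}$.

For large $K$, the surrogate therefore has a local minimizer of depth at least $C^{-1}K^{-p/5}$, and these minimizers tend to the non-stationary point $0$. Hence the stationarity theorem of [1] is false without LL strong convexity. The example also shows that $\varepsilon_K$ cannot decay faster than polynomially, and that $\Sigma$ must be allowed to contain values that are not critical for $\varphi$.

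### 7.2 Limitations

The exponent $\theta$, the set $\Sigma$ and the horizon $K_1$ depend on the problem, and our proofs give no explicit estimates for them. We do not bound the cost of an escape step. A general polynomial-time method should not be expected, since finding a local minimizer of a quadratic function over a polytope is already NP-hard [25]. Theorems 1–3 hold for $\sigma=\omega=0$, but we do not know whether Theorem 4 does.

## 8 Conclusions

We described the local minimizers and stationary points of unrolled descent aggregation for merely convex lower levels, including problems with a discontinuous optimistic objective. With weights $k^{-p}$, $p<1$, the deep minima of the surrogate correspond exactly to the floors of the true problem, and all other minima have polynomially vanishing depth. This correspondence fails at $p=1$. Under UL strong convexity or a vanishing weight decay, the back-propagated gradients obey a single Łojasiewicz inequality for all horizons. As a result, one escape at a sufficiently large horizon, followed by descent, converges to true local solutions.
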